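\documentclass[12pt,reqno]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\Fb}{\overline F}
\newcommand{\Gb}{\overline G}
\newcommand{\Hb}{\overline H}
\newcommand{\hQ}{\widehat Q_n}
\newcommand{\cQ}{\widehat Q_n^{\circ}}
\newcommand{\tQ}{\widetilde Q_n}
\newcommand{\tp}{\widetilde\psi}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}

\noindent{\Large\bf A universal comparison between Kaplan--Meier weights and the true censoring weights}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
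\noindent{\bf ABSTRACT.} Let $(X_i,T_i)$ be an i.i.d.\ sample in which the lifetime $T$ is right censored by a variable independent of $(X,T)$, with survival function $\Gb$. Assume that both times have continuous laws and that $\Gb(T)>0$ almost surely. Regression for such data is commonly studied through a pseudo-estimator that uses the unknown weights $1/\Gb$. We prove that, for every sample size and every countable class of functions with integrable envelope, the expected uniform error with Kaplan--Meier weights is at most a universal constant times that of the pseudo-estimator. The constant can be taken to be $1+\eps$, at the price of a term proportional to the contribution of the largest single observation. No entropy condition and no positive lower bound on $\Gb$ are needed. We deduce a Talagrand inequality for bounded synthetic responses, an i.i.d.\ representation when single observations are negligible, and a uniform central limit theorem whenever the pseudo-estimator satisfies one. Under smoothness, moment and bandwidth conditions, the kernel estimator of the relative error regression keeps its uniform almost sure rate for unbounded lifetimes.

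\medskip
\noindent{\it Keywords}: Censored data. Comparison inequality. Donsker classes. Kaplan--Meier integrals. Relative error regression. Synthetic data.

\section{Introduction}

Let $(X_i,T_i)_{1\le i\le n}$ be independent copies of a pair $(X,T)$ with law $Q$ on $\R^d\times(0,\infty)$. The predictor of $T$ with the least mean squared relative error is
\[
r(x)=\frac{\E[T^{-1}\mid X=x]}{\E[T^{-2}\mid X=x]}
\]
(Park and Stefanski, 1998). Bouhadjera, Ould Sa\"id and Remita (2019) estimate it when only $Y_i=T_i\wedge C_i$ and $\delta_i=\one\{T_i\le C_i\}$ are available in place of $T_i$. The censoring times $C_i$ are independent of the pairs and have survival function $\Gb$.

Their argument is the standard one for the synthetic data of Koul, Susarla and Van Ryzin (1981). An integral $Q\phi=\int\phi\,dQ$ is first estimated by the pseudo-estimator
\begin{equation}\label{pseudo}
\tQ\phi=\frac1n\sum_{i=1}^n\frac{\delta_i\,\phi(X_i,Y_i)}{\Gb(Y_i)},
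\end{equation}
an i.i.d.\ average to which empirical process theory applies. A computable estimator $\hQ\phi$ is obtained on replacing $\Gb$ by its Kaplan--Meier estimator $\Gb_n$. The cost of the replacement is bounded through $\sup|\Gb_n-\Gb|/\Gb(\tau_F)^2$, where $\tau_F$ is the upper endpoint of the law of $T$.

This last step needs $\Gb(\tau_F)>0$. It excludes every unbounded lifetime, and its constants explode under heavy censoring. It also treats $\Gb_n$ purely as a source of error, although for a fixed $\phi$ estimated weights are known not to increase the asymptotic variance (Robins and Rotnitzky, 1992). One would like to know whether a bound proved for $\tQ$ holds for $\hQ$ automatically.

Earlier work treats particular classes of functions. Gill (1983) studied the Kaplan--Meier curve on the whole line. Stute (1995, 1996) proved a central limit theorem for $\hQ\phi$ under a second moment condition and the further condition
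\begin{equation}\label{stute}
\int|\phi(x,t)|\Big(\int_0^t\frac{dG}{\Fb\,\Gb^2}\Big)^{1/2}Q(dx,dt)<\infty ,
\end{equation}
where $\Fb$ is the survival function of $T$. Akritas (2000) removed \eqref{stute} in the absence of covariates. Uniform limit theorems and i.i.d.\ representations were obtained by Lo and Singh (1986) for indicators, by Bae and Kim (2003) under bracketing conditions, and by S\'anchez Sellero, Gonz\'alez Manteiga and Van Keilegom (2005) for V-C classes. In finite samples, Bitouz\'e, Laurent and Massart (1999) proved an exponential inequality for the weighted Kaplan--Meier curve. The bounds of Goldberg (2019) and of Ausset, Cl\'emen\c con and Portier (2022) for weighted averages involve lower bounds on the survival functions.

We prove that there is a numerical constant $c$ such that
\[
\E\sup_{\phi\in\F}|\hQ\phi-Q\phi|\le c\;\E\sup_{\phi\in\F}|\tQ\phi-Q\phi|
\]
for all $n$, all countable classes $\F$ with integrable envelope, and all continuous lifetime and censoring laws with $\Gb(T)>0$ a.s. The reason is an exact identity. The measure $\hQ$ is the conditional expectation, given the data, of the pseudo-estimator computed from an i.i.d.\ sample of size $\lceil n/(1+\eps)\rceil$ in which the weight of a few observations has been redistributed or dropped. The number of these observations has an exponential tail that depends on $\eps$ alone.

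The construction is inspired by the redistribution to the right of Efron (1967) and by the risk set imputation of Taylor, Murray and Hsu (2002). For the i.i.d.\ representation we also adapt the contraction principle for predictable multipliers (see Kwapie\'n and Woyczy\'nski, 1992).

Section 2 defines the estimators. Section 3 contains the hypotheses and the results. Section 4 gives an example showing what cannot be improved. All proofs are in Section 5.

\section{Definition of the estimators}

Let $F$ and $G$ be the distribution functions of $T$ and $C$, and put $\Hb=\Fb\,\Gb$. We call $O=(Y,\delta,\delta X)$ a \emph{record} and denote its law by $P$. The data are $\D=(O_1,\dots,O_n)$, with empirical measure $P_n$. The hazard measures are
\[
\Lambda(dx,dt)=\frac{Q(dx,dt)}{\Fb(t)},\qquad \Lambda_T(dt)=\frac{F(dt)}{\Fb(t)},\qquad \Lambda_C(dt)=\frac{G(dt)}{\Gb(t)}.
\]
Let $R(t)=\#\{i:Y_i\ge t\}$ and $Y_{(n)}=\max_iY_i$. The Kaplan--Meier estimators
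\[
\Fb_n(t)=\prod_{Y_i\le t}\Big(1-\frac{\delta_i}{R(Y_i)}\Big),\qquad
\Gb_n(t)=\prod_{Y_i\le t}\Big(1-\frac{1-\delta_i}{R(Y_i)}\Big)
\]
satisfy $\Fb_n(t-)\Gb_n(t-)=R(t)/n$. The computable version of \eqref{pseudo} is
\begin{equation}\label{km}
\hQ\phi=\frac1n\sum_{i=1}^n\frac{\delta_i\,\phi(X_i,Y_i)}{\Gb_n(Y_i-)}
=\sum_{i=1}^n\frac{\delta_i\,\Fb_n(Y_i-)}{R(Y_i)}\,\phi(X_i,Y_i).
\end{equation}
When the largest observation is censored, $\hQ$ lacks the mass $\Fb_n(Y_{(n)})$. We also consider the \emph{completed} measure
\[
\cQ=\hQ+\Fb_n(Y_{(n)})\,Q(\,\cdot\mid T>Y_{(n)}).
\]
It agrees with $\hQ$ on $\{t\le Y_{(n)}\}$ but is not computable beyond that point. It corresponds to the stopped process of Gill (1983).

Given a class $\F$ of functions of $(x,t)$, write $\|V\|=\sup_{\phi\in\F}|V_\phi|$ for any family $V$ indexed by $\F$, and $\|V\|_p=(\E\|V\|^p)^{1/p}$. A \emph{synthetic response} is a family $\psi=(\psi_\phi)_{\phi\in\F}$ of functions of the record such that
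\[
\E\|\psi(O)\|<\infty\qquad\text{and}\qquad \E[\psi_\phi(O)\mid X,T]=\phi(X,T)\quad\text{a.s.}
\]
It may depend on both $G$ and $Q$. We put
\[
\Delta_n(\psi)=\max_{i\le n}\|\psi(O_i)-Q\|.
\]

The basic example is $\tp_\phi(O)=\delta\phi(X,Y)/\Gb(Y)$, for which $P_n\tp=\tQ$. For a second example let
\[
\mu_\phi(t)=\E[\phi(X,T)\mid T>t],\qquad g_\phi(x,t)=\frac{\phi(x,t)-\mu_\phi(t)}{\Gb(t)},
\]
\[
\xi_\phi(O)=\delta\,g_\phi(X,Y)-\int_{t\le Y}g_\phi\,d\Lambda .
\]
The function $\xi_\phi$ is the usual influence function of \eqref{km}. We have
\begin{equation}\label{dmu}
d\mu_\phi(t)=-\int_{x\in\R^d}\big(\phi(x,t)-\mu_\phi(t)\big)\Lambda(dx,dt),
\end{equation}
so $\E[\xi_\phi(O)\mid X,T]=\phi(X,T)-Q\phi$. If the envelope of $\F$ is in $L^2(Q)$, then $\E\|\xi(O)\|\le2\int\sup_\phi|\phi-\mu_\phi|\,dQ<\infty$ by Hardy's inequality, and $Q+\xi$ is a synthetic response.

\section{Hypotheses and main results}

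The letter $c$ denotes numerical constants, which may change from line to line. The general results use two hypotheses.

\begin{itemize}
\item[\bf A.]
\begin{itemize}
\item[$i)$] The triples $(X_i,T_i,C_i)$ are i.i.d., and $C>0$ is independent of $(X,T)$.
\item[$ii)$] $F$ and $G$ are continuous, and $\Gb(T)>0$ a.s.
\end{itemize}
\item[\bf F.] The class $\F$ is countable and its envelope $\Phi=\sup_{\phi\in\F}|\phi|$ is $Q$-integrable.
\end{itemize}
The next three are used only for the kernel estimator. There $\mathcal C\subset\R^d$ is compact, $X$ has a density $f$, and $\bar r_\ell(x)=f(x)\,\E[T^{-\ell}\mid X=x]$ for $\ell=1,2$.
\begin{itemize}
\item[\bf K.] The kernel $K$ is a Lipschitz density with compact support and mean zero.
\item[\bf D.] There are an open set $\mathcal U\supset\mathcal C$ and a number $q>2$ such that:
\begin{itemize}
\item[$i)$] $\bar r_1$ and $\bar r_2$ are twice continuously differentiable on $\mathcal U$, and $\bar r_2>0$ on $\mathcal C$;
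\item[$ii)$] $\sup_{x\in\mathcal U}f(x)\,\E[T^{-\ell q}\,\Gb(T)^{1-q}\mid X=x]<\infty$ for $\ell=1,2$.
\end{itemize}
\item[\bf H.] The bandwidth satisfies $h_n\to0$ and $n^{2/q-1}\log n=O(h_n^d)$.
\end{itemize}

\subsection{Discussion of the hypotheses}
\begin{enumerate}
\item The condition $\Gb(T)>0$ a.s.\ is exactly what makes \eqref{pseudo} unbiased for all $\phi$. It allows $\Gb(\tau_F)=0$ and $\tau_F=\infty$, with no relation between the two tails.
\item Countability only avoids questions of measurability. The norm of any separable Banach space is a countable supremum, so our results cover vector-valued functions in any such norm.
\item Hypothesis {\bf A}\,$i)$ is a real restriction: censoring that depends on the covariate is not treated. Note also that a record contains $X$ only when $\delta=1$. Transformations that use the covariates of censored subjects are therefore not synthetic responses in our sense.
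\end{enumerate}

\subsection{Results}

Our main result is the following comparison.

\begin{theorem}\label{t1}
Under {\bf A} and {\bf F}, for all $n\ge1$, $p\ge1$ and $0<\eps\le1$,
\begin{align}
\|\hQ-Q\|_p&\le(1+\eps)\,\|\tQ-Q\|_p+\frac{c\,p}{\eps^2n}\,\|\Delta_n(\tp)\|_p,\label{add}\\
\|\hQ-Q\|_p&\le c\,p\;\|\tQ-Q\|_p.\label{mult}
\end{align}
For every synthetic response $\psi$, both inequalities also hold with $(\cQ,P_n\psi,\psi)$ in place of $(\hQ,\tQ,\tp)$.
\end{theorem}

Thus the completed measure competes with all synthetic responses at once, in every norm. Next, Talagrand's inequality carries over, with its two leading constants preserved up to a factor $1+\eps$.

\begin{theorem}\label{t2}
Assume {\bf A} and {\bf F}. Suppose that $\|\tp(O)-Q\|\le U$ a.s., and let $\sigma^2=\sup_{\phi}\operatorname{Var}\tp_\phi(O)$. For all $n\ge1$, $y>0$ and $0<\eps\le1$, with probability at least $1-e^{-y}$,
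\[
\|\hQ-Q\|\le(1+\eps)\Big(\E\|\tQ-Q\|+\sigma\sqrt{\frac{2y}{n}}\Big)+\frac{c\,U(1+y)}{\eps^2n}.
\]
For every synthetic response $\psi$, the same statement holds with $(\cQ,P_n\psi,\psi)$ in place of $(\hQ,\tQ,\tp)$.
\end{theorem}

The third result is an i.i.d.\ representation. Its remainder is negligible at the scale of the linear term, however large the class is.

\begin{theorem}\label{t3}
Let $Q$, $G$ and $\F$ depend on $n$ and satisfy {\bf A}, {\bf F} and $Q\Phi^2<\infty$ for each $n$. Let $v_n>0$ be such that
\[
\E\|P_n\xi\|=O(v_n)\qquad\text{and}\qquad \E\max_{i\le n}\|\xi(O_i)\|=o(nv_n).
\]
Then $\|\cQ-Q-P_n\xi\|=o_{\PP}(v_n)$. If also $\E\max_{i\le n}\|\tp(O_i)\|=o(nv_n)$, then $\|\hQ-Q-P_n\xi\|=o_{\PP}(v_n)$.
\end{theorem}

For fixed laws and a fixed class we obtain uniform central limit theorems.

\begin{theorem}\label{t4}
Assume {\bf A} and {\bf F}.
\begin{itemize}
\item[$a)$] If $\{\tp_\phi:\phi\in\F\}$ is $P$-Donsker, then $\sqrt n(\hQ-Q)$ converges weakly in $\ell^\infty(\F)$ to a tight centred Gaussian process with covariance
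\[
\int\frac{(\phi-\mu_\phi)(\phi'-\mu_{\phi'})}{\Gb}\,dQ .
\]
\item[$b)$] Suppose that $Q\Phi^2<\infty$ and $\E\|\xi(O)\|^2<\infty$. Then $\sqrt n(\cQ-Q)$ converges weakly to a tight limit in $\ell^\infty(\F)$ if and only if $\{\xi_\phi:\phi\in\F\}$ is $P$-Donsker.
\end{itemize}
\end{theorem}

\begin{remark}
For a single function, part $a)$ requires only {\bf A} and $\int\phi^2\,dQ/\Gb<\infty$. Condition \eqref{stute} is therefore unnecessary in the presence of covariates as well.
\end{remark}

\subsection{Return to relative error regression}

The estimator of Bouhadjera, Ould Sa\"id and Remita (2019), written with left limits of $\Gb_n$, is $r_n=\bar r_{1,n}/\bar r_{2,n}$, where
\[
\bar r_{\ell,n}(x)=\frac1{nh_n^d}\sum_{i=1}^n\frac{\delta_iY_i^{-\ell}}{\Gb_n(Y_i-)}K\Big(\frac{x-X_i}{h_n}\Big).
\]
They assume that $T^{-1}$ is bounded, that $\tau_F<\infty$ and that $\Gb(\tau_F)>0$. The moment condition {\bf D}\,$ii)$ replaces all three assumptions.

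\begin{theorem}\label{t5}
Under {\bf A}, {\bf K}, {\bf D} and {\bf H},
\[
\sup_{x\in\mathcal C}|r_n(x)-r(x)|=O_{a.s.}\Big(\sqrt{\frac{\log n}{nh_n^d}}+h_n^2\Big).
\]
\end{theorem}

\section{Sharpness of the comparison}

Without censoring $\hQ=\tQ$. Taking one bounded nonconstant function and letting $n\to\infty$ shows that the factor $1+\eps$ in \eqref{add} cannot be replaced by a number smaller than $1$.

The linear growth in $p$ is necessary in both \eqref{add} and \eqref{mult}. Fix $p\ge1$ and $n>p$. Let $T$ be uniform on $(1,2)$. Let $C$ be uniform on $(2,3)$ with probability $p/n$, and uniform on $(0,1)$ otherwise. Let $X$ be independent of $T$, equal to $1$ and to $-1$ with probability $\eta/2$ each, and equal to $0$ otherwise. Take the single function $\phi(x,t)=x$, so that $Q\phi=0$.

Here $\hQ\phi$ is the average of the $X_i$ over the uncensored subjects, and $\tQ\phi$ is their sum divided by $p$. Considering the event that exactly one subject is uncensored gives
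\[
\E|\hQ\phi|^p\ge\eta\,p\,(1-p/n)^{n-1}.
\]
As $\eta\to0$, both $\E|\tQ\phi|^p$ and $\E(\Delta_n(\tp)/n)^p$ are equivalent to $\eta\,p^{1-p}$. Letting $\eta\to0$ and then $n\to\infty$, the ratio of $\|\hQ\phi\|_p$ to either $\|\tQ\phi\|_p$ or $\|\Delta_n(\tp)\|_p/n$ has lower limit at least $p/e$. In particular, the last term of \eqref{add} cannot be omitted. We do not know whether its dependence on $\eps$ is optimal.

\section{Auxiliary results and proofs}

\subsection*{The coupling}

Fix $0<\eps\le1$ and let $m=\lceil n/(1+\eps)\rceil\le n$. We run $m$ particles forward in time along the data. Particle $j$ has its own censoring time $C_j'\sim G$, independent of everything else. At any time a particle is \emph{attached}, \emph{detached} or \emph{finished}. Initially all particles are attached and have weight $1$. Let $a(t)$ be the number of attached particles just before $t$. The rules are as follows.

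\begin{enumerate}
\item At time $C_j'$, particle $j$ finishes with the censored record $(C_j',0,0)$, unless it has already finished.
\item At an uncensored data time $Y_i$, at most one attached particle is selected, each with probability $1/R(Y_i)$. It finishes with the record $O_i$.
\item At a censored data time $t$, nothing happens if $a(t)<R(t)$. If $a(t)=R(t)$, a uniformly chosen attached particle is detached. When $a(t)\ge2$, its weight is shared equally among the other attached particles and its own weight becomes $0$. When $a(t)=1$, which forces $t=Y_{(n)}$, it keeps its weight.
\item A particle detached at time $t$ draws a fresh pair $(X',T')$ from $Q(\,\cdot\mid T>t)$. It finishes at $T'$ with the record $(T',1,X')$, unless rule 1 applies first.
\end{enumerate}

These rules preserve the inequality $a(t)\le R(t)$, so rule 2 makes sense. Let $O_j'$ be the record of particle $j$ and $z_j^\circ$ its final weight. Put $z_j=0$ if the particle was ever detached, and $z_j=z_j^\circ$ otherwise. Let $\nu$ be the number of particles that were ever detached.

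Total weight is conserved. Every weight is either $0$ or at least $1$, and at most $\nu$ weights vanish. Hence
\begin{equation}\label{weights}
\sum_jz_j^\circ=m,\qquad 0\le m-\sum_jz_j\le\nu,\qquad \sum_j|z_j^\circ-1|\le2\nu,\qquad \sum_j|z_j-1|\le2\nu .
\end{equation}
By the \emph{joint filtration} we mean the one generated by the events that have occurred up to time $t$, in the data and among the particles.

\begin{lem}\label{l1}
The records $O_1',\dots,O_m'$ are i.i.d.\ with law $P$.
\end{lem}

\begin{proof}
In the joint filtration, the uncensored data points have compensator $R(t)\Lambda(dx,dt)$. By rule 2, an attached particle receives an uncensored record at rate $\Lambda(dx,dt)$. By rule 4, so does a detached one. Every unfinished particle receives a censored record at rate $\Lambda_C(dt)$, and no two particles finish together. The marked point process of the particle records thus has the same compensator as that of $m$ independent records. This compensator depends only on the past of that process, so it determines the law (Jacod, 1975).
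\end{proof}

\begin{lem}\label{l2}
For every synthetic response $\psi$ and every $\phi\in\F$, almost surely,
\[
\hQ\phi=\E\Big[\frac1m\sum_jz_j\,\tp_\phi(O_j')\,\Big|\,\D\Big],\qquad
\cQ\phi=\E\Big[\frac1m\sum_jz_j^\circ\,\psi_\phi(O_j')\,\Big|\,\D\Big].
\]
\end{lem}

\begin{proof}
Condition on $\D$. For $t\le Y_{(n)}$, let $A(t)$ be the total weight of the particles attached just before $t$. Each attached particle is lost at rate $\Lambda_C(dt)$ by rule 1, and with probability $1/R(Y_i)$ at an uncensored time $Y_i$ by rule 2. A detachment before $Y_{(n)}$ leaves $A$ unchanged. Therefore
\[
\E[A(t)\mid\D]=m\,\Fb_n(t-)\,\Gb(t).
\]
The conditional mean of the random measure that gives mass $z_j^\circ/m$ to each $O_j'$ consequently has three parts:
\begin{itemize}
\item mass $\Gb(Y_i)\Fb_n(Y_i-)/R(Y_i)$ at each uncensored record $O_i$;
\item mass $\Fb_n(t)\,G(dt)$ on the records censored at times $t<Y_{(n)}$;
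\item mass $\Fb_n(Y_{(n)})\Gb(Y_{(n)})$ with distribution $P(\,\cdot\mid Y>Y_{(n)})$, which comes from a particle detached at $Y_{(n)}$.
\end{itemize}
Together they form the law of the record obtained by censoring a pair drawn from $\cQ$ by an independent time drawn from $G$. Integrating $\psi_\phi$ gives $\cQ\phi$, because $\cQ$ almost surely gives no mass to a fixed $Q$-null set.

Replacing $z^\circ$ by $z$ removes the third part, and $\tp_\phi$ vanishes on the second. The first part gives \eqref{km}.
\end{proof}

The next lemma shows that $\nu$ is small, uniformly in $n$, $Q$ and $G$.

\begin{lem}\label{l3}
For every $j$ and every $s>0$, almost surely, $\PP(\nu\ge s\mid O_j')\le3e^{-\eps^2s/10}$.
\end{lem}

\begin{proof}
We may take $j=1$ and let $s$ be an integer. In this proof $a$ and $R$ are taken right-continuous. Let $b$ be the number of unfinished particles other than particle $1$. Let $\theta$ be the first time at which $a=R$ or $R<s$. No particle is detached up to time $\theta$, and each detachment uses a censored data point. So on $\{\nu\ge s\}$ we have $a=R\ge s$ at time $\theta$.

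Fix an integer $0\le k\le s/2$ and consider, up to time $\theta$,
\[
\Psi=\binom bk\Big/\binom{R+k}k .
\]
While $\Psi>0$, decreasing $b$ by one multiplies it by $1-k/b$, and decreasing $R$ by one multiplies it by $1+k/R\le3/2$. Let $V$ be obtained from $\Psi$ by omitting the factor produced when particle $1$ finishes. Then $\Psi\le\frac32V$. The other events contribute to the relative drift of $V$ as follows.
\begin{itemize}
\item One of the $b$ particles is censored at rate $b\,d\Lambda_C$. This contributes $-k\,d\Lambda_C$.
\item A data point is censored at rate $R\,d\Lambda_C$. This contributes $k\,d\Lambda_C$.
\item Uncensored data points not given to particle $1$ occur at rate at most $R\,d\Lambda_T$. Those given to another particle occur at rate $b\,d\Lambda_T$. The total contribution is at most $[k-k(1+k/R)]\,d\Lambda_T\le0$.
\end{itemize}
Thus $V$, stopped at $\theta$, is a nonnegative supermartingale in the joint filtration.

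Let $u\ge0$ be a bounded function of the record. By the compensator computed in Lemma \ref{l1}, the conditional expectation of $u(O_1')$ at time $t$ is $\E[u(O)\mid Y>t]$ until particle $1$ finishes, and $u(O_1')$ afterwards. This martingale has finite variation and no jump in common with $V$, so its product with $V$ is a supermartingale. Hence $\E[u(O_1')V_\theta]\le V_0\,\E u(O_1')$, that is,
\[
\E[V_\theta\mid O_1']\le V_0\le\Big(\frac{m-1}n\Big)^k\le e^{-\gamma k},\qquad\gamma=\log(1+\eps).
\]

On $\{\nu\ge s\}$ we have $b\ge R-1$ and $R\ge s$ at time $\theta$. Since $\log\frac{1+y}{1-y}\le2.2\,y$ on $[0,\frac12]$,
\[
\Psi_\theta\ge\prod_{i=1}^k\frac{s-i}{s+i}\ge\exp\Big(-\frac{1.1\,k(k+1)}s\Big).
\]
Markov's inequality gives $\PP(\nu\ge s\mid O_1')\le\frac32\exp\{-\gamma k+1.1\,k(k+1)/s\}$.

Choose $k=\lfloor k_0\rfloor$ with $k_0=s\gamma/2.2\le s/2$. The exponent is then
\[
\frac{1.1}s\big[(k_0-k)^2+k-k_0^2\big]\le\frac{1.1}s(k_0-k_0^2)=\frac\gamma2-\frac{s\gamma^2}{4.4}.
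\]
As $\eps\log2\le\gamma\le\log2$, the lemma follows.
\end{proof}

We shall use twice the following elementary fact. Let $B_1,\dots,B_k\ge0$ be independent and integrable, and let $\lambda=2\E\max_jB_j$. For each $j$, all the other variables are at most $\lambda$ with probability at least $1/2$. Considering the disjoint events that $B_j$ alone exceeds $\lambda$, we get
\begin{equation}\label{big}
\sum_j\E\big[B_j\one\{B_j>\lambda\}\big]\le2\,\E\max_jB_j=\lambda .
\end{equation}

\begin{lem}\label{l4}
For every nonnegative function $u$ of the record and every $p\ge1$,
\[
\big\|\nu\max_{j\le m}u(O_j')\big\|_p\le\frac{120\,p}{\eps^2}\,\big\|\max_{i\le n}u(O_i)\big\|_p .
\]
\end{lem}

\begin{proof}
By Lemma \ref{l3}, $\E[\nu^p\mid O_j']\le3\,\Gamma(p+1)(10/\eps^2)^p\le(30p/\eps^2)^p$. Put $B_j=u(O_j')^p$. Since $\max_jB_j\le\lambda+\sum_jB_j\one\{B_j>\lambda\}$, inequality \eqref{big} gives
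\[
\E[\nu^p\max_jB_j]\le4\,(30p/\eps^2)^p\;\E\max_jB_j .
\]
It remains to use Lemma \ref{l1} and $m\le n$.
\end{proof}

\subsection*{Proofs of the inequalities}

\begin{proof}[Proof of Theorem \ref{t1}]
For a synthetic response $\psi$, put
\[
S'=\sum_{j\le m}(\psi(O_j')-Q),\qquad \Delta'=\max_{j\le m}\|\psi(O_j')-Q\|.
\]
Lemma \ref{l2} and \eqref{weights} give
\begin{align}
m\,\|\cQ-Q\|&\le\E\big[\,\|S'\|+2\nu\Delta'\,\big|\,\D\big],\label{k1}\\
m\,\|\hQ-Q\|&\le\E\big[\,\|S'\|+2\nu\Delta'+\nu\|Q\|\,\big|\,\D\big]\qquad\text{when }\psi=\tp.\label{k2}
\end{align}
Adding $n-m$ independent centred terms to $S'$ and using Jensen's inequality, we have
\begin{equation}\label{jensen}
\E\,\chi(\|S'\|)\le\E\,\chi(n\|P_n\psi-Q\|)
\end{equation}
for every nondecreasing convex $\chi$. Since $n/m\le1+\eps$, Lemma \ref{l4} and \eqref{k1} prove \eqref{add} for the completed measure.

For $\hQ$ we must also bound $\|Q\|\,\|\nu\|_p$. Let $\alpha=n\PP(\delta=0)$. A censored record has $\tp=0$, so
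\[
\E\Delta_n(\tp)^p\ge\|Q\|^p(1-e^{-\alpha})\ge\tfrac12\|Q\|^p\min(1,\alpha).
\]
It is therefore enough to show that $\E\nu^p\le(cp/\eps^2)^p\min(1,\alpha)$. If $\alpha\ge1$, this follows from Lemma \ref{l3}. If $\alpha<1$, recall that $\nu$ is at most the number of censored data points. Then $\PP(\nu\ge s)\le\alpha/s!$ for integers $s\ge1$, and $\E\nu^p\le\alpha\sum_ss^p/s!\le\alpha(cp)^p$. This proves \eqref{add}.

Finally, symmetrization and L\'evy's inequality give $\|\Delta_n(\psi)\|_p\le4n\|P_n\psi-Q\|_p$. Taking $\eps=1$ yields \eqref{mult} in both cases.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Let $\Sigma=n\|P_n\psi-Q\|$ and $v=n\sigma^2+2U\E\Sigma$. The inequality of Bousquet (2002) gives
\[
\log\E e^{\lambda(\Sigma-\E\Sigma)}\le\frac{v\lambda^2}{2(1-\lambda U/3)},\qquad0<\lambda<3/U .
\]
Let $B$ be an event determined by $\D$ with $\PP(B)\ge e^{-y}$. By Jensen's inequality, $\E[W\mid B]\le\lambda^{-1}(y+\log\E e^{\lambda W})$ for any variable $W\ge0$. Apply this to $\|S'\|$, use \eqref{jensen} and optimize over $\lambda$. We obtain
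\[
\E[\,\|S'\|\mid B]\le\E\Sigma+\sqrt{2vy}+\frac{Uy}3\le(1+\eps)\E\Sigma+\sigma\sqrt{2ny}+\frac{2Uy}\eps .
\]
Lemma \ref{l3} gives $\E e^{\eps^2\nu/20}\le4$, so in the same way $\E[\nu\mid B]\le20\eps^{-2}(y+\log4)$.

In \eqref{k1} and \eqref{k2}, the terms containing $\nu$ add up to at most $3U\nu$. Indeed, in \eqref{k2} either $\PP(\delta=0)>0$ and then $\|Q\|\le U$, or $\nu=0$ a.s. Hence the mean of the estimation error, given $B$, is at most
\[
\beta=(1+\eps)^2\,\E\|P_n\psi-Q\|+(1+\eps)\,\sigma\sqrt{\frac{2y}n}+\frac{c\,U(1+y)}{\eps^2n}.
\]
The event that the error exceeds $\beta$ cannot be such a $B$, so its probability is less than $e^{-y}$. Replacing $\eps$ by $\eps/3$ finishes the proof.
\end{proof}

\subsection*{Proofs of the limit theorems}

Let $N(dx,dt)$ count the uncensored data points, and let $M=N-R\Lambda$ be its martingale. Then $P_n\xi=n^{-1}\int g\,dM$. Put $Z(t)=\Gb(t)/\Gb_n(t-)$ for $t\le Y_{(n)}$, and $Z(t)=1$ afterwards.

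The process $t\mapsto\hQ(\phi\one_{\{T\le t\}})+\Fb_n(t)\mu_\phi(t)$ starts at $Q\phi$ and equals $\cQ\phi$ at $Y_{(n)}$. By \eqref{km} and \eqref{dmu}, its increment is $\Fb_n(t-)R(t)^{-1}(\phi-\mu_\phi)\,dM$. This gives the classical identity
\begin{equation}\label{mart}
\cQ-Q=\frac1n\int Zg\,dM .
\end{equation}

Fix $1<\rho<n$ and choose $\tau$ with $n\Hb(\tau)=\rho$. The martingale $R(t+)/(n\Hb(t))$ has variance at most $1/\rho$ at $\tau$. Hence
\begin{equation}\label{risk}
\PP\Big(\sup_{t\le\tau}\Big|\frac{R(t+)}{n\Hb(t)}-1\Big|>\frac12\Big)\le\frac4\rho .
\end{equation}
Let $M_C$ be the martingale of the censored data points. For $t\le Y_{(n)}$, the Duhamel equation reads
\[
\frac{\Gb_n(t)}{\Gb(t)}=1-\int_0^t\frac{\Gb_n(u-)}{\Gb(u)}\,\frac{dM_C(u)}{R(u)} .
\]
Stop this martingale at $\tau$, or earlier if it reaches $2$ or if $R(t+)<n\Hb(t)/2$. Its variance is then at most $8\int_0^\tau d\Lambda_C/(n\Hb)\le8/\rho$. Doob's inequality and \eqref{risk} give
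\begin{equation}\label{Z}
\PP\Big(\sup_{t\le\tau}|Z(t)-1|>\eta\Big)\le\frac c{\rho\eta^2},\qquad0<\eta\le1 .
\end{equation}
To use \eqref{Z} inside the integral \eqref{mart} for an arbitrary class, we need a contraction principle.

\begin{lem}\label{l5}
Assume {\bf A}, {\bf F} and $Q\Phi^2<\infty$. Let $\pi(t)\in[0,\frac14]$ be predictable for the filtration of the data. For every $y>0$,
\[
\PP\Big(\Big\|\frac1n\int_{t\le\tau}\pi g\,dM\Big\|>y\Big)\le\frac{4\,\E\|P_n\xi\|}y+\frac{16}\rho .
\]
\end{lem}

\begin{proof}
We use a second system, with $n$ particles and independent censoring times drawn from $G$. Let $R'(t)$ be the number of particles unfinished just before $t$. Let $\theta$ be the first time at which $R'(t+)<R(t+)/4$, and put $\pi'(t)=\pi(t)\one\{t\le\theta\wedge\tau\}$. Then $\pi'R\le R'$.

An uncensored data point at time $t$ is copied, with probability $\pi'(t)$, to a uniformly chosen unfinished particle. In addition, each unfinished particle receives an uncensored record from a private source at rate $(1-\pi'R/R')\Lambda(dx,dt)$. Its total rate is $\Lambda(dx,dt)$. As in Lemma \ref{l1}, the $n$ records are i.i.d.\ with law $P$. Let $M'$ be their martingale.

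The difference $dM'-\pi'\,dM$ consists of the centred copying indicators and the compensated private records. Both are martingale increments even conditionally on the whole of $\D$. Consequently
\[
\E\Big[\frac1n\int_{t\le\tau}g\,dM'\,\Big|\,\D\Big]=V(\tau),\qquad V(u)=\frac1n\int_{t\le u}w\pi g\,dM,
\]
where $w(t)=\PP(\theta\ge t\mid\D)$. By Jensen's inequality and the martingale property of $M'$, we have $\E\|V(\tau)\|\le\E\|P_n\xi\|$.

The function $w$ is nonincreasing and left-continuous, and $w(t)$ depends only on the data before $t$. So $w$ is predictable and $V$ is a martingale. Doob's inequality gives
\[
\PP\Big(\sup_{u\le\tau}\|V(u)\|>\frac y4\Big)\le\frac{4\,\E\|P_n\xi\|}y .
\]
On $\{w(\tau)\ge1/2\}$, the function $1/w$ is nondecreasing on $[0,\tau]$ with values in $[1,2]$. Summation by parts then gives
\[
\Big\|\frac1n\int_{t\le\tau}\pi g\,dM\Big\|=\Big\|\int_0^\tau\frac{dV}w\Big\|\le4\sup_{u\le\tau}\|V(u)\| .
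\]
Finally, \eqref{risk} applied to both samples gives $\PP(w(\tau)<1/2)\le2\,\PP(\theta<\tau)\le16/\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
By \eqref{mart},
\[
\cQ-Q-P_n\xi=\frac1n\int_{t\le\tau}(Z-1)g\,dM+\frac1n\int_{t>\tau}(Z-1)g\,dM=:I_1+I_2 .
\]

We begin with $I_2$. The function $\phi^\tau=(\phi-\mu_\phi(\tau))\one\{t>\tau\}$ satisfies $Q\phi^\tau=0$ and $g_{\phi^\tau}=g_\phi\one\{t>\tau\}$. Its influence function is
\[
\xi^\tau_\phi=\one\{Y>\tau\}\big(\xi_\phi-\E[\xi_\phi\mid Y>\tau]\big).
\]
By \eqref{mart}, $I_2$ is the family $\cQ\phi^\tau-P_n\xi_\phi^\tau$. Apply \eqref{mult} to the completed measure, the class $\{\phi^\tau\}$ and the synthetic response $\xi^\tau$. Then use \eqref{big} and $\PP(Y>\tau)=\rho/n$. This gives
\[
\E\|I_2\|\le c\,\E\|P_n\xi^\tau\|\le c\,\E\big[\|\xi(O)\|\one\{Y>\tau\}\big]\le\frac{c\rho}n\,\E\max_{i\le n}\|\xi(O_i)\| .
\]
For fixed $\rho$ the right side is $o(v_n)$.

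For $I_1$, take $\eta=\rho^{-1/3}$ and $\pi^\pm=\min\{(Z-1)_\pm,\eta\}/(4\eta)$. Outside the event in \eqref{Z}, we have $Z-1=4\eta(\pi^+-\pi^-)$ on $[0,\tau]$. Lemma \ref{l5} gives, for every $\gamma>0$,
\[
\PP(\|I_1\|>\gamma v_n)\le c\rho^{-1/3}\Big(1+\frac{\E\|P_n\xi\|}{\gamma v_n}\Big).
\]
Letting $n\to\infty$ and then $\rho\to\infty$ proves the first assertion.

For the second, apply Lemma \ref{l2} with $\psi=\tp$ and $\eps=1$. By \eqref{weights} and Lemma \ref{l4},
\[
\E\|\cQ-\hQ\|\le\frac1m\,\E\big[\nu\max_j\|\tp(O_j')\|\big]\le\frac cn\,\E\max_{i\le n}\|\tp(O_i)\|=o(v_n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
We use the following facts on Donsker classes (van der Vaart and Wellner, 1996, Section 2.3). Such a class is totally bounded for the standard deviation semimetric. Its empirical process has bounded expected supremum and is asymptotically equicontinuous in mean.

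$a)$ Apply \eqref{mult} with $p=1$ to the class of differences $\phi-\phi'$ with $\operatorname{Var}(\tp_\phi-\tp_{\phi'})<\eta$, and let $\eta\to0$. This shows that $\sqrt n(\hQ-Q)$ is asymptotically equicontinuous for the same semimetric. By the Cram\'er--Wold device, it remains to treat a single $\phi$ with $|\phi|_G^2=\int\phi^2\,dQ/\Gb<\infty$. For such a function, \eqref{mult} with $p=2$ gives
\begin{equation}\label{L2}
n\,\E(\hQ\phi-Q\phi)^2\le c\,|\phi|_G^2 .
\end{equation}

Call $\phi$ \emph{simple} if it is bounded and vanishes for $t>t_0$, for some $t_0$ with $\Hb(t_0)>0$. Then $\tp_\phi$ and $\xi_\phi$ are bounded. Theorem \ref{t3} with $v_n=n^{-1/2}$ gives a centred normal limit with variance
\[
s^2(\phi)=\int(\phi-\mu_\phi)^2\,\frac{dQ}{\Gb}.
\]
By \eqref{L2}, $s(\phi)\le c|\phi|_G$ for simple $\phi$. Simple functions are dense for $|\cdot|_G$, since $\Hb(T)>0$ a.s. By Fatou's lemma the bound extends to all $\phi$, so the seminorm $s$ is continuous. Approximating $\phi$ by simple functions and using \eqref{L2} proves the normal limit in general.

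$b)$ We have $\E\max_{i\le n}\|\xi(O_i)\|=o(\sqrt n)$, so Theorem \ref{t3} applies with $v_n=n^{-1/2}+\E\|P_n\xi\|$. It suffices to show that either condition implies $v_n=O(n^{-1/2})$. For a Donsker class this was recalled above.

Suppose that $\sqrt n(\cQ-Q)$ converges weakly and that $\sqrt n\,v_n\to\infty$ along a subsequence. Along it, Theorem \ref{t3} gives $\|P_n\xi\|=o_{\PP}(v_n)$. The Hoffmann-J\o rgensen inequality (van der Vaart and Wellner, 1996, Appendix A.1) bounds the mean norm of a sum of independent symmetric terms by a constant times the sum of a fixed quantile of that norm and the mean of the largest term. Apply it to $P_n\xi$ minus an independent copy. It gives $\E\|P_n\xi\|=o(v_n)$, which contradicts the definition of $v_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t5}]
Shrinking $\mathcal U$, we may assume that it is bounded and that the $\bar r_\ell$ and their first two derivatives are bounded on it. Fix $\ell\in\{1,2\}$. By {\bf D}\,$ii)$, the variables $\delta_iY_i^{-\ell}\one\{X_i\in\mathcal U\}/\Gb(Y_i)$ have a finite moment of order $q$. Almost surely, their maximum over $i\le n$ is thus at most $n^{1/q}$ for large $n$. For large $n$ we therefore have $\bar r_{\ell,n}(x)=\hQ\phi_x$ for all $x\in\mathcal C$, where
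\[
\phi_x(u,t)=h_n^{-d}K\Big(\frac{x-u}{h_n}\Big)\,t^{-\ell}\,\one\{t^{-\ell}\le n^{1/q}\,\Gb(t)\}.
\]
By {\bf D}\,$ii)$, the truncation changes the mean by $O(n^{1/q-1})$. A Taylor expansion gives $Q\phi_x=\bar r_\ell(x)+O(h_n^2+n^{-1/2})$, uniformly on $\mathcal C$.

The response $\tp_{\phi_x}$ is bounded by $O(n^{1/q}h_n^{-d})$. Its variance is $O(h_n^{-d})$, by {\bf D} and the inequality $y^2\le y+y^q$. Apply Theorem \ref{t2} to this single function, with $\eps=1$ and deviation level $(4d+2)\log n$. With probability at least $1-n^{-4d-2}$,
\[
|\hQ\phi_x-Q\phi_x|=O\Big(\sqrt{\frac{\log n}{nh_n^d}}+\frac{n^{1/q}\log n}{nh_n^d}\Big)=O\Big(\sqrt{\frac{\log n}{nh_n^d}}\Big),
\]
where the last step uses {\bf H}. By the Borel--Cantelli lemma, this holds almost surely for large $n$ at all points of an $n^{-4}$-net of $\mathcal C$ of size $O(n^{4d})$.

If $|x-x'|\le n^{-4}$, then $\sup|\phi_x-\phi_{x'}|=O(n^{1/q-4}h_n^{-d-1})=O(n^{-1})$. Since $\hQ$ has total mass at most $1$, the bound extends to all of $\mathcal C$. It tends to zero and $\inf_{\mathcal C}\bar r_2>0$, so the same rate holds for the ratio $r_n$.
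\end{proof}

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Akritas, M.G. (2000). The central limit theorem under censoring. {\it Bernoulli} {\bf 6}.
\item Ausset, G., Cl\'emen\c con, S. and Portier, F. (2022). Empirical risk minimization under random censorship. {\it J. Mach. Learn. Res.} {\bf 23}. arXiv:1906.01908.
\item Bae, J. and Kim, S. (2003). The uniform central limit theorem for the Kaplan--Meier integral process. {\it Bull. Austral. Math. Soc.} {\bf 67}.
\item Bitouz\'e, D., Laurent, B. and Massart, P. (1999). A Dvoretzky--Kiefer--Wolfowitz type inequality for the Kaplan--Meier estimator. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 35}.
\item Bouhadjera, F., Ould Sa\"id, E. and Remita, M.R. (2019). Nonparametric relative error estimation of the regression function for censored data. arXiv:1901.09555.
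\item Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. {\it C. R. Math. Acad. Sci. Paris} {\bf 334}.
\item Efron, B. (1967). The two sample problem with censored data. {\it Proc. Fifth Berkeley Symp.} {\bf 4}.
\item Gill, R.D. (1983). Large sample behaviour of the product-limit estimator on the whole line. {\it Ann. Statist.} {\bf 11}.
\item Goldberg, Y. (2019). Hoeffding-type and Bernstein-type inequalities for right censored data. arXiv:1903.01991.
\item Jacod, J. (1975). Multivariate point processes: predictable projection, Radon--Nikodym derivatives, representation of martingales. {\it Z. Wahrsch. Verw. Gebiete} {\bf 31}.
\item Koul, H., Susarla, V. and Van Ryzin, J. (1981). Regression analysis with randomly right-censored data. {\it Ann. Statist.} {\bf 9}.
\item Kwapie\'n, S. and Woyczy\'nski, W.A. (1992). {\it Random Series and Stochastic Integrals: Single and Multiple}. Birkh\"auser.
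\item Lo, S.-H. and Singh, K. (1986). The product-limit estimator and the bootstrap: some asymptotic representations. {\it Probab. Theory Related Fields} {\bf 71}.
\item Park, H. and Stefanski, L.A. (1998). Relative-error prediction. {\it Statist. Probab. Lett.} {\bf 40}.
\item Robins, J.M. and Rotnitzky, A. (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In {\it AIDS Epidemiology: Methodological Issues}. Birkh\"auser.
\item S\'anchez Sellero, C., Gonz\'alez Manteiga, W. and Van Keilegom, I. (2005). Uniform representation of product-limit integrals with applications. {\it Scand. J. Statist.} {\bf 32}.
\item Stute, W. (1995). The central limit theorem under random censorship. {\it Ann. Statist.} {\bf 23}.
\item Stute, W. (1996). Distributional convergence under random censorship when covariables are present. {\it Scand. J. Statist.} {\bf 23}.
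\item Taylor, J.M.G., Murray, S. and Hsu, C.-H. (2002). Survival estimation and testing via multiple imputation. {\it Statist. Probab. Lett.} {\bf 58}.
\item van der Vaart, A.W. and Wellner, J.A. (1996). {\it Weak Convergence and Empirical Processes}. Springer.
\end{list}}

\end{document}
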